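# How the Waveform Decides the Phase Gain in Delay–Doppler Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For band-limited Fourier data, a relative phase other than $0$ or $\pi$ improves the order of the two-point resolution limit. We ask whether this gain survives when two radar targets are resolved jointly in delay and Doppler. We answer for every Schwartz waveform, under small $L^2$-bounded noise, with the amplitude ratio, the direction of separation and such a phase held fixed. Locations are sought in a small fixed window. The gain in source-number detection is proportional to an explicit excess in the time–frequency uncertainty principle, which vanishes only for Gaussian chirps. The limit for location estimation has the improved order $(\sigma/m)^{1/2}$, with exactly two exceptions. For Gaussian chirps it is $(\sigma/m)^{1/3}$. For cubic-phase (Airy) pulses, along one direction, it is $(\sigma/m)^{1/3}$ below a critical amplitude ratio and $(\sigma/m)^{1/4}$ from that ratio on. The last order is worse than any two-point order for Fourier data. For waveforms satisfying a linear differential equation with polynomial coefficients, we also treat generic clusters of $n$ targets with bounded amplitudes and relative extent. Their exponent is $2n/e_g+O(1)$, where $e_g$ is the Bernstein multiplicity of the waveform.

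## I. Introduction

A radar receives each target as a delayed and frequency-shifted copy of its transmitted waveform. Two targets in one resolution cell give nearly identical echoes, whose relative phase is rarely $0$ or $\pi$.

He, Liu and Wang [1] showed that such a phase helps for one-dimensional Fourier data. With noise level $\sigma$ and smallest amplitude $m$, it improves the limit for source-number detection from $(\sigma/m)^{1/2}$ to $\sigma/m$, and the limit for location estimation from $(\sigma/m)^{1/3}$ to $(\sigma/m)^{1/2}$. The reason is that an out-of-phase pair resembles one source at a complex position, which no real position can imitate.

In the delay–Doppler plane, however, a real Doppler shift may imitate an imaginary delay. Whether it does depends on the waveform. This raises the question studied here: *for which waveforms does the relative phase improve resolution, and by how much?*

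### A. Related Work

Computational resolution limits (CRLs) for Fourier data were developed in [2], [3], and minimax rates for clusters in [4]. The worst two-point location order there is $(\sigma/m)^{1/3}$. The closest work is [1], whose framework we use. The effect of phase on Cramér–Rao bounds was studied in [5], [6], and its effect under a prior in [7].

Delay–Doppler recovery guarantees were proved for targets on a grid [8] and for separated targets [9]. Pulses for resolving two reflectors in range alone were optimized in [10]. We know of no earlier classification of sub-Rayleigh resolution orders by waveform for the joint problem.

Several ideas below come from elsewhere. Detecting an unresolved pair through an imaginary displacement goes back to monopulse radar [11]. Our uncertainty excess is the sine of a Kähler angle, which also governs two-parameter quantum estimation [12]. For cubic pulses we meet a complex form of Pearson's moment problem for two Gaussians, and slow rates caused by such polynomial systems are familiar for mixtures [13], [14]. The result for $n$ targets uses Bernstein's filtration [15], lowest-order Taylor terms as in [16], and two theorems on secant varieties [17], [18].

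### B. Our Contributions

- **A complete classification of out-of-phase pairs.** The CRLs have the following orders, where $\beta$ is the amplitude ratio and $\theta$ is the relative phase.

| Waveform and direction | Detection | Location |
|---|---|---|
| Neither Gaussian nor cubic | $\sigma/m$ | $(\sigma/m)^{1/2}$ |
| Gaussian | $(\sigma/m)^{1/2}$ | $(\sigma/m)^{1/3}$ |
| Cubic, noncritical direction | $\sigma/m$ | $(\sigma/m)^{1/2}$ |
| Cubic, critical direction, $\beta<\beta_c(\theta)$ | $\sigma/m$ | $(\sigma/m)^{1/3}$ |
| Cubic, critical direction, $\beta\ge\beta_c(\theta)$ | $\sigma/m$ | $(\sigma/m)^{1/4}$ |

- **Exact detection constants.** We find the leading constant for every waveform and relate it to the uncertainty principle.
- **A law for many targets.** For generic bounded clusters, the differential equations of the waveform determine the exponent up to an additive constant.

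Section II sets up the problem. Sections III–V treat the three classes of waveforms, Section VI treats larger clusters, and Section VII concludes. All proofs are in the appendices.

## II. Model Setting and Computational Resolution Limits

### A. Model Setting

Let $g$ be a Schwartz function with $L^2(\mathbb R)$ norm $\|g\|=1$. For $z=(\tau,\nu)\in\mathbb R^2$, put
$$\pi(z)g(t)=e^{i\nu(t-\tau/2)}g(t-\tau),\qquad A_z=i\nu t-\tau\partial_t ,$$
and extend $A_z$ linearly to $z\in\mathbb C^2$. We use the following standard facts [19]. The unitary group $\pi(sz)$ has generator $A_z$, and $[A_z,A_w]=-i\det(z,w)$. The product $\pi(z)\pi(w)$ is a unimodular multiple of $\pi(z+w)$. Conjugation by a fractional Fourier transform rotates $z$.

A measure $\mu=\sum_j a_j\delta_{z_j}$ produces the measurement
$$\mathbf Y=\mathcal T\mu+\mathbf W,\qquad \mathcal T\mu=\sum_j a_j\pi(z_j)g,\qquad \|\mathbf W\|<\sigma .$$
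Taking the midpoint of the two targets as the origin, we write
$$\mu=me^{i\theta_1}\delta_{-du/2}+\beta me^{i\theta_2}\delta_{du/2},$$
where $u$ is a unit vector, $m>0$ and $\beta\ge1$. Put $\theta=\theta_1-\theta_2$ and $B=|e^{i\theta}+\beta|$. **All two-target results assume $\sin\theta\ne0$.** Implied constants may depend on $g,u,\beta,\theta$.

### B. Definitions of Computational Resolution Limits

Following [1], [2], we call $\hat\mu$ *$\sigma$-admissible* if $\|\mathcal T\hat\mu-\mathbf Y\|<\sigma$. This holds for some measurement of $\mu$ exactly when $\|\mathcal T\hat\mu-\mathcal T\mu\|<2\sigma$. Fix a sufficiently small window radius $r>0$, depending only on $g$.

**Definition 2.1.** A measure $\hat\mu=b_1\delta_{w_1}+b_2\delta_{w_2}$, with $b_j\in\mathbb C$, $w_1\neq w_2$ and $|w_j|<r$, is *misplaced* if one of the two open discs of radius $d/2$ about the targets contains neither $w_1$ nor $w_2$. The critical noise levels are
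$$\sigma_{\rm num}(d)=\tfrac12\inf_{a\in\mathbb C,\,z\in\mathbb R^2}\|a\pi(z)g-\mathcal T\mu\|,\qquad \sigma_{\rm supp}(d)=\tfrac12\inf_{\hat\mu\text{ misplaced}}\|\mathcal T\hat\mu-\mathcal T\mu\|.$$
For a fixed, sufficiently small $d_0>0$, set $\mathrm{CRL}_\bullet=\sup\{d\le d_0:\sigma_\bullet(d)<\sigma\}$.

An estimate $\sigma_\bullet(d)\asymp md^k$ as $d\to0$ therefore contains an upper and a lower resolution bound. No wrong answer is admissible when $C(\sigma/m)^{1/k}\le d\le d_0$. Some measurement admits a wrong answer when $d<c(\sigma/m)^{1/k}$.

### C. Three Classes of Waveforms

**Definition 2.2.** The waveform $g$ is *Gaussian* if $g=\exp(c_2t^2+c_1t+c_0)$ with complex coefficients. It is *cubic* if some fractional Fourier transform of $g$ equals
$$\exp(ic_3t^3/6+c_2t^2+c_1t+c_0),\qquad c_3\in\mathbb R\setminus\{0\},\quad \operatorname{Re}c_2<0. \tag{1}$$
Its *critical direction* is the one, up to sign, that this transform carries to the Doppler axis. All other waveforms are *regular*.

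The Fourier transform of (1) includes the finite-energy Airy pulse [20].

Put $\psi_z=A_zg-\langle A_zg,g\rangle g$, and define the real symmetric matrix $\Sigma$ by $|z|_g^2:=\|\psi_z\|^2=z^{\top}\Sigma z$. Thus $\det\Sigma$ is the determinant of the time–frequency covariance matrix of $g$. The Robertson–Schrödinger uncertainty principle says that $\det\Sigma\ge1/4$. We define the *uncertainty excess*
$$\kappa(g)=\Big(1-\frac1{4\det\Sigma}\Big)^{1/2}.$$

## III. Regular Waveforms

We begin with detection, where the result also covers cubic waveforms. The proofs are in Appendix B.

**Theorem 3.1.** *If $g$ is not Gaussian, then $\kappa(g)>0$ and*
$$\sigma_{\rm num}(d)=\frac{m\beta|\sin\theta|}{2B}\,\kappa(g)\,|u|_g\,d+O(md^2).$$
*Hence, as $\sigma/m\to0$,*
$$\mathrm{CRL}_{\rm num}\sim\frac{2B}{\beta|\sin\theta|\,\kappa(g)\,|u|_g}\,\frac\sigma m .$$

Here $|u|_g\,d$ is the separation in units of the width of the ambiguity function. In these units the waveform enters only through $\kappa(g)$, whatever the direction. For example, $\kappa=\sqrt8/3$ for the first-order Hermite function, and $\kappa=(1-9/\pi^2)^{1/2}\approx0.30$ for the hyperbolic secant. A linear chirp preserves $\det\Sigma$, so it cannot increase this factor.

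**Theorem 3.2.** *If $g$ is regular, then $\sigma_{\rm supp}(d)\asymp md^2$. Hence $\mathrm{CRL}_{\rm supp}\asymp(\sigma/m)^{1/2}$.*

## IV. Gaussian Waveforms

At minimum uncertainty, both gains in order disappear. The proof is in Appendix C.

**Theorem 4.1.** *If $g$ is Gaussian, then*
$$\sigma_{\rm num}(d)=\frac{m\beta}{2\sqrt2\,B}\,|u|_g^2\,d^2+O(md^3),\qquad \sigma_{\rm supp}(d)\asymp md^3 .$$
*Hence $\mathrm{CRL}_{\rm num}\asymp(\sigma/m)^{1/2}$ and $\mathrm{CRL}_{\rm supp}\asymp(\sigma/m)^{1/3}$.*

These are the orders that [1] finds for in-phase sources.

## V. Cubic Waveforms

For the remaining class, the amplitude ratio affects the order. With $N(x)=(x-\xi)(x-3\xi)+\eta^2/3$, define
$$\frac1{\beta_c(\theta)}=\sup\ \frac{2\eta\,N(1)}{\sin\theta\,\big((1-\xi)^2+\eta^2\big)\,N(-1)}. \tag{2}$$
The supremum is over real $\xi,\eta$ with $\xi^2+\eta^2+2\eta\cot\theta=1$ and $0<|\eta|\le\sqrt3\,\xi$.

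**Theorem 5.1.** *Let $g$ be cubic.*

1. *If $u$ is not critical, then $\sigma_{\rm supp}(d)\asymp md^2$.*
2. *If $u$ is critical and $\beta<\beta_c(\theta)$, then $\sigma_{\rm supp}(d)\asymp md^3$.*
3. *If $u$ is critical and $\beta\ge\beta_c(\theta)$, then $\sigma_{\rm supp}(d)\asymp md^4$.*

*Moreover, $1<\beta_c(\theta)<\infty$, and $\beta_c(\pi/2)=(16+5\sqrt{10})/\sqrt6\approx12.99$.*

The proof is in Appendix D. In case 3, a false pair lying entirely on the stronger target's side of the midpoint reproduces the echo up to $O(d^4)$. For $\beta=2\sqrt2$ and $\theta=3\pi/4$, this rests on the identity
$$\tfrac i2e^{-X}+(1-i)e^{X}=e^{X+2iX^2}-\tfrac i2e^{3X}+O(X^4).$$
The term $2iX^2$ comes from moving one false target by $O(d^2)$ off the line through the true ones.

## VI. Clusters of Many Targets

Both exceptional classes solve simple differential equations. For larger clusters, all such equations matter. Let
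$$V_k=\operatorname{span}_{\mathbb C}\{t^a\partial_t^bg:\ a+b\le k\}.$$
Suppose that $g$ solves a nontrivial linear differential equation with polynomial coefficients. Then $\dim V_k=e_gk+O(1)$ for an integer $e_g\ge1$, the *Bernstein multiplicity* [15]. Hermite functions have $e_g=1$. The exponential of a polynomial of degree $j$ has $e_g=j-1$.

For a scene $p=(a_j,\zeta_j)_{j=1}^n\in(\mathbb C\times\mathbb R^2)^n=\mathbb R^{4n}$, write $\mathcal T_dp=\sum_ja_j\pi(d\zeta_j)g$. Let $\operatorname{dist}$ denote the Euclidean distance between scenes, minimized over relabelings. Put
$$\sigma_n(d)=\tfrac12\inf\big\{\|\mathcal T_dp'-\mathcal T_dp''\|:\ |p'-p|\le\delta,\ |p''|\le R,\ \operatorname{dist}(p',p'')\ge\delta\big\}.$$
This is the largest noise level at which every scene near $p$ is determined to accuracy $\delta$, among scenes of norm at most $R$.

**Theorem 6.1.** *For such a waveform $g$, there is a constant $C_g$ with the following property. For every $n$, almost every $p$, every $R\ge|p|+1$ and every sufficiently small $\delta>0$, there are $c,C>0$ such that, for all small $d$,*
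$$c\,d^{\,2n/e_g+C_g}\le\sigma_n(d)\le C\,d^{\,2n/e_g-C_g}.$$

The proof is in Appendix E. Replacing $e^{-t^2}$ by $e^{-t^4}$, for instance, lowers the exponent from about $2n$ to about $2n/3$.

## VII. Conclusion

In delay–Doppler estimation, the benefit of a relative phase depends on the waveform. It is measured by the uncertainty excess for detection, and it fails for location only with Gaussian and cubic pulses. Our results are asymptotic for fixed parameters. They do not cover $\theta\in\{0,\pi\}$, the transition near these phases, or location estimates outside the window.

## Appendix A: Preliminaries

In Appendices B–D we put $h=d/2$ and divide $\mu$ by its total amplitude, whose modulus is $mB$. Then
$$\mathcal T\mu=\tfrac{1-\gamma}2\pi(-hu)g+\tfrac{1+\gamma}2\pi(hu)g=g+h\gamma A_ug+\tfrac{h^2}2A_u^2g+O(h^3), \tag{3}$$
where $\gamma=\gamma_1+i\gamma_2$ satisfies
$$\frac{1-\gamma}{1+\gamma}=\frac{e^{i\theta}}\beta,\qquad \gamma_1\ge0,\qquad |\gamma_2|=\frac{2\beta|\sin\theta|}{B^2}>0,\qquad |1-\gamma^2|=\frac{4\beta}{B^2}. \tag{4}$$

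To prove $\sigma_{\rm supp}\gtrsim h^k$, we take a sequence $h\to0$ and two-point measures in the window with $\|\mathcal T\hat\mu-\mathcal T\mu\|=o(h^k)$. It suffices to show that, along a subsequence, their support points are $\pm hu+o(h)$.

**Lemma A.1.** *The conditions $\kappa(g)=0$, $\dim V_1<3$, and "$g$ is Gaussian" are equivalent. If $g$ is regular, there is $c>0$ such that*
$$\|\alpha_0g+A_wg+\alpha_2A_v^2g\|\ge c\,(|\alpha_0|+|w|+|\alpha_2|) \tag{5}$$
*for all $\alpha_0,\alpha_2\in\mathbb C$, $w\in\mathbb C^2$ and real unit vectors $v$.*

*Proof.* For real $z,w$, the commutator formula gives
$$|\operatorname{Im}\langle\psi_z,\psi_w\rangle|=\tfrac12|\det(z,w)|. \tag{6}$$
So the Gram determinant of $\psi_{(1,0)},\psi_{(0,1)}$ is $\det\Sigma-1/4$. It vanishes exactly when $g,tg,g'$ are dependent. Any such relation involves $g'$, so it holds exactly for Gaussians.

Suppose that $A_v^2g\in V_1$, and rotate $v$ to the Doppler axis. Then $t^2g\in V_1$, and the relation again involves $g'$. Hence $g$ is the exponential of a polynomial of degree three, and its decay forces the form (1). For regular $g$, the vectors $g,tg,g',A_v^2g$ are therefore independent for every $v$. Compactness of the unit circle gives (5). ∎

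**Lemma A.2.** *Let $\mathcal M=\{a\pi(z)g\}$, and let $\mathcal N$ be the real subspace $\mathbb Cg+\{\psi_z:z\in\mathbb R^2\}$. If $f\in\mathcal M$, $\|f-g\|=O(h)$ and $\|\phi\|=O(h)$, then*
$$\operatorname{dist}(f+\phi,\mathcal M)=\operatorname{dist}(\phi,\mathcal N)+O(h\|\phi\|).$$

*Proof.* The map $(a,z)\mapsto a\pi(z)g$ is smooth. Its differential at $(1,0)$ has range $\mathcal N$, and is injective because $\det\Sigma>0$. For $z\ne0$ the operator $\pi(z)$ has no eigenvector, and $\langle\pi(z)g,g\rangle\to0$ as $z\to\infty$. So $a\pi(z)g\to g$ forces $(a,z)\to(1,0)$.

Thus $\mathcal M$ is a smooth submanifold near $g$. The distance in question equals the distance from $\phi$ to the tangent space at $f$, up to $O(\|\phi\|^2)$. That tangent space is within $O(h)$ of $\mathcal N$. ∎

The next estimate is of a classical type; compare [21].

**Lemma A.3.** *Let $F=\sum_{j=1}^np_je^{Q_j}$, where the $p_j$ are polynomials of degree at most $D$, and the $Q_j$ are polynomials of degree at most two with coefficients bounded by $M$. For compact $E\subset\mathbb C$,*
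$$\sup_E|F|\le C(n,D,M,E)\,\|F\|_{L^2[0,1]}.$$

*Proof.* We use induction on $n$. Dividing by $e^{Q_1}$, we may assume $Q_1=0$. The case $n=1$ is then clear.

For $n>1$, the function $G=F^{(D+1)}$ has the same form with $n-1$ terms and larger $D,M$. We claim that $\|G\|\le C\|F\|$ in $L^2[0,1]$. Otherwise there is a sequence with $\|G\|=1$ and $\|F\|\to0$. By induction and Montel's theorem, a subsequence of the $G$ converges locally uniformly to a function of norm one. But $G\to0$ as a distribution on $(0,1)$, a contradiction.

Finally, $F$ is the $(D+1)$-fold integral of $G$ from $0$ plus a polynomial of degree at most $D$. The integral is $O(\|F\|)$ on compact sets. Hence so is the polynomial. ∎

By Cauchy's estimates, the same bound holds for each fixed derivative of $F$.

## Appendix B: Proofs of Results in Section III

### A. Proof of Theorem 3.1

By (3) and Lemma A.2,
$$\operatorname{dist}(\mathcal T\mu,\mathcal M)=h|\gamma_2|\operatorname{dist}(i\psi_u,\mathcal N)+O(h^2).$$
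Complete $z=u/|u|_g$ to a $\Sigma$-orthonormal basis $z,w$, so that $|\det(z,w)|=(\det\Sigma)^{-1/2}$. In the real inner product, the unit vector $i\psi_z$ is orthogonal to $\mathbb Cg$ and to $\psi_z$. By (6), its component along $\psi_w$ has size $1/(2\sqrt{\det\Sigma})$. Hence $\operatorname{dist}(i\psi_u,\mathcal N)=\kappa(g)|u|_g$. Multiplying by $mB/2$ and using (4) proves the formula. Lemma A.1 gives $\kappa(g)>0$. ∎

### B. Proof of Theorem 3.2

The measure with weights $(1\pm\gamma/3)/2$ at $\pm3hu$ is misplaced and matches (3) up to $O(h^2)$. So $\sigma_{\rm supp}\lesssim h^2$ for *every* waveform.

Conversely, suppose that $\|\mathcal T\hat\mu-\mathcal T\mu\|=o(h^2)$. Write $w_j=p+s_jv$, where $|v|=1$ and $p\perp v$. Then $|p|$ and $\bar s=\max|s_j|$ are at most $r$. After absorbing unimodular factors into the $b_j$,
$$\pi(-p)\mathcal T\hat\mu=\sum_jb_j\pi(s_jv)g.$$
Put $M_k=\sum_jb_js_j^k$, $S=s_1+s_2$ and $P=s_1s_2$, so that
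$$M_2=SM_1-PM_0. \tag{7}$$
Write $\pi(sv)g=g+sA_vg+s^2G(s)$, where $G(0)=A_v^2g/2$ and $G'$ is bounded. Then
$$\sum_jb_js_j^2G(s_j)=M_2G(s_1)+(s_2M_2-PM_1)\frac{G(s_2)-G(s_1)}{s_2-s_1}.$$
Apply $\pi(-p)$ to (3) and subtract. With $w=M_1v+p-h\gamma u$, we obtain
$$(M_0-1)g+A_wg+\tfrac{M_2}2A_v^2g-\tfrac{h^2}2A_u^2g=O\big(\bar s|M_2|+|PM_1|+|p|^2\big)+O(h|p|)+o(h^2). \tag{8}$$
The constant in the first error term depends only on $g$. We apply (5) three times.

*First application.* We have $|M_1v+p|^2=|M_1|^2+|p|^2$. If $r$ is small in terms of $g$, the first error term can therefore be absorbed. It follows that $M_0-1$, $M_1$, $p$ and $M_2$ are $O(h)$. By (7), $P=O(h)$.

*Second application.* The right side of (8) is now $O(r|M_2|)+O(h^2)$. Hence $M_0-1$, $w$ and $M_2$ are $O(h^2)$. The imaginary part of $w$ gives
$$(\operatorname{Im}M_1)v=h\gamma_2u+O(h^2).$$
After choosing the sign of $v$, we get $v=u+O(h)$, then $p=O(h^2)$ and $M_1=h\gamma+O(h^2)$. Divide (7) by $M_0$ and take imaginary and real parts. This gives $S=O(h)$ and $P=O(h^2)$, so $\bar s=O(h)$.

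*Third application.* The right side of (8) is now $o(h^2)$, and $A_u^2g=A_v^2g+O(h)$. Hence $M_2=h^2+o(h^2)$. Then (7) reads $1=\gamma S/h-P/h^2+o(1)$. Since $\gamma_2\neq0$, we get $S/h\to0$ and $P/h^2\to-1$. Thus the support points are $\pm hu+o(h)$. ∎

## Appendix C: Proof of the Result in Section IV

For Gaussian $g$,
$$\pi(z)g=\chi(z)\,g\,e^{\zeta(z)t},\qquad \zeta(z)=i\nu-2c_2\tau.$$
Here $\chi$ is smooth and nowhere zero, with $\chi(0)=1$. The map $\zeta:\mathbb R^2\to\mathbb C$ is a real-linear bijection. Put $X=h\zeta(u)t$. Up to a factor $1+O(h)$,
$$\mathcal T\mu=g\,(\cosh X+\gamma_h\sinh X)=g\,e^{\gamma_hX}+\tfrac12(1-\gamma_h^2)X^2g+O(h^3),$$
where $\gamma_h=\gamma+O(h)$.

*Detection.* The first term lies in $\mathcal M$, and $\mathcal N=\operatorname{span}_{\mathbb C}\{g,tg\}$. Let $\Delta^2$ be the variance of the normal density $|g|^2$. Then $|u|_g=|\zeta(u)|\Delta$ and $\operatorname{dist}(t^2g,\mathcal N)=\sqrt2\,\Delta^2$. Lemma A.2 and (4) give the formula.

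*Location.* Put $x_1=3$ and $x_2=(3\gamma_h-1)/(3-\gamma_h)$. These are distinct, because $\gamma_h$ is not real. Choose weights with $\sum b_j=1$ and $\sum b_jx_j=\gamma_h$. Then
$$\sum b_jx_j^2=(x_1+x_2)\gamma_h-x_1x_2=1.$$
So $g\sum b_je^{x_jX}$ matches $\mathcal T\mu$ up to $O(h^3)$. It is the echo of a misplaced measure, one of whose points is $3hu$.

Conversely, let $\hat\mu$ be misplaced, and write $(\mathcal T\mu-\mathcal T\hat\mu)/g=\sum_{j=1}^4\alpha_je^{\zeta_jt}$. Let the index $1$ belong to a target whose disc is empty. Apply $\prod_{j>1}(\partial_t-\zeta_j)$ and evaluate at $t=0$. Lemma A.3 gives
$$h^3\lesssim|\alpha_1|\prod_{j>1}|\zeta_1-\zeta_j|\lesssim\|\mathcal T\mu-\mathcal T\hat\mu\|. \qquad∎$$

## Appendix D: Proof of the Result in Section V

### A. Reduction to Moments

After a rotation, $g$ has the form (1), and $u=(0,1)$ if $u$ is critical. Put $X=i(t-2ic_2/c_3)$. Expanding the cubic gives
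$$\pi(z)g=\chi(z)\,g\,e^{xX+iyX^2/2},\qquad x=\nu+c_3\tau^2/2,\quad y=c_3\tau, \tag{9}$$
where again $\chi$ is smooth and nowhere zero, with $\chi(0)=1$. We absorb $\chi$ into the weights. This replaces $\gamma$ by some $\gamma_h=\gamma+O(h)$.

For $F=\mathcal T\hat\mu/g$, viewed as an entire function of $X$, define
$$M_k=F^{(k)}(0)/F(0),\qquad K_k=(\log F)^{(k)}(0).$$
Suppose that $\|\mathcal T\hat\mu-\mathcal T\mu\|\to0$. By Lemma A.3, $F(0)\to1$. For $k\le4$, the numbers $M_k$ and $K_k$ then differ from those of $\mu$ by $O(\|\mathcal T\hat\mu-\mathcal T\mu\|)$.

### B. Noncritical Directions

The upper bound on $\sigma_{\rm supp}$ was proved in Appendix B. Suppose that the error is $o(h^2)$. Write the points of $\hat\mu$ as $(x_0\pm\delta,y_0\pm\epsilon)$, with $\epsilon\ge0$ and normalized weights $(1\pm\alpha)/2$. Put $\alpha=\alpha_1+i\alpha_2$, $k=1-\alpha^2$ and $J=k\delta^2$. Expanding $\log(\cosh L+\alpha\sinh L)$ with $L=\delta X+i\epsilon X^2/2$ gives
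$$K_1=x_0+\alpha\delta,\qquad K_2=iy_0+i\alpha\epsilon+J,\qquad K_3=k\delta(3i\epsilon-2\alpha\delta^2),$$
$$K_4=k\big(-3\epsilon^2-12i\alpha\delta^2\epsilon+4\alpha^2\delta^4\big)-2J^2 .$$
The true pair has $x_0=O(h^2)$, $y_0=0$, $\delta_*=hu_2$ and $\epsilon_*=c_3hu_1\neq0$. We may assume $\epsilon_*>0$ by exchanging the targets, since this case uses only $\gamma_2\ne0$.

Measure $x$ in units of $\sqrt{\epsilon_*}$ and $y$ in units of $\epsilon_*$. Comparing $\operatorname{Im}K_1$, $\operatorname{Re}K_2$, $K_3$ and $K_4$ yields
$$\alpha_2\delta\to0,\qquad \alpha_2\epsilon-\operatorname{Re}J\to\gamma_2,\qquad K_3\to0,\qquad K_4\to-3(1-\gamma^2). \tag{10}$$

Suppose that $|J|$ is bounded below along a subsequence. Since $K_3=J(3i\epsilon/\delta-2\alpha\delta)$, (10) gives $\alpha\delta\to0$ and $\epsilon/\delta\to0$. Hence $\alpha\epsilon\to0$, $J=\delta^2-(\alpha\delta)^2\to-\gamma_2$ and $K_4\to-2\gamma_2^2$. But $3(1-\gamma^2)=2\gamma_2^2$ is impossible. Its imaginary part forces $\gamma_1=0$, and its real part then reads $3+\gamma_2^2=0$.

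So $J\to0$ and $\alpha_2\epsilon\to\gamma_2$. It follows that
$$\frac{\alpha\delta^2}{\epsilon}=\frac{-\frac12\operatorname{Im}J+i(\alpha_2\delta)^2}{\alpha_2\epsilon}\to0 .$$
The formula for $K_4$ now gives $\epsilon^2-(\alpha\epsilon)^2\to1-\gamma^2$. Taking imaginary and then real parts, we get $\alpha\epsilon\to\gamma$ and $\epsilon\to1$.

In the original units, $\alpha\to\gamma$ and $\epsilon=\epsilon_*+o(h)$. Then $K_1$ gives $\delta=\delta_*+o(h)$ and $x_0=o(h)$, and $K_2$ gives $y_0=o(h)$. By (9), the support points are $\pm hu+o(h)$. This proves case 1.

### C. An Algebraic Lemma for the Critical Direction

From now on, measure $x$ in units of $h$ and $y$ in units of $h^2$. This divides $M_k$ by $h^k$. The true moments $M_1,\dots,M_4$ become $\gamma_h,1,\gamma_h,1$.

Describe a pair $(x_j,y_j)$ with $x_1\ne x_2$ by the real polynomials
$$N=(x-x_1)(x-x_2)=x^2-Sx+P,\qquad V=\lambda x+\lambda_0,\quad V(x_j)=y_j.$$
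Put $U=x^2-1-N$ and $q=U+iV$. Let $\ell(f)$ be the value at $M_1$ of the remainder of $f$ modulo $N$. For weights of sum one, $\ell(f)=\sum b_jf(x_j)$.

The moments of $e^{xX+iyX^2/2}$ are $x$, $x^2+iy$, $x^3+3ixy$ and $x^4+6ix^2y-3y^2$. Therefore
$$\begin{aligned}E_2&:=M_2-1=q(M_1),\\ E_3&:=M_3-M_1=\ell\big(x(U+3iV)\big),\\ E_4&:=M_4-2M_2+1=\ell\big(U^2+6iUV-3V^2+4iV\big).\end{aligned}$$
For a quadratic $f$ with leading coefficient $f_2$,
$$\ell(f)=f(M_1)-f_2N(M_1). \tag{11}$$
So the $E_k$ are polynomials in $M_1,S,P,\lambda,\lambda_0$, and are also defined when $N$ has a double root.

Call $(N,V)$ a *ghost* if $N$ has real roots, $q\not\equiv0$, and $E_2=E_3=0$ at $M_1=\gamma$.

**Lemma D.1.** *A ghost exists if and only if $\beta\ge\beta_c(\theta)$. Every ghost has two positive roots and $E_4\ne0$. The last assertions of Theorem 5.1 hold.*

*Proof.* **Step 1: parametrization.** Let $*$ conjugate the coefficients of a polynomial. For a ghost, $q$ is a nonzero multiple of $x-\gamma$, and $U+3iV=2q-q^*$. Thus $E_3=0$ says that $x(2q-q^*)\equiv\omega q \pmod N$ for some $\omega\in\mathbb C$. With $L=2x-\omega$, this reads
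$$Lq-xq^*=3cN$$
for a constant $c$. Multiply by $L^*$ and add $x$ times the conjugate identity:
$$(LL^*-x^2)\,q=3N\,(cL^*+\bar cx).$$
The root of $q$ is not real, so $q$ and $N$ are coprime. Hence $3N=LL^*-x^2$ and $q=cL^*+\bar cx$. Conversely, these two equalities imply $Lq-xq^*=3cN$.

Write $\omega=3\xi+i\eta$ and compare coefficients in $q=U+iV$. We find $c=\frac43\xi+i\lambda$ and
$$N=(x-\xi)(x-3\xi)+\tfrac13\eta^2,\qquad V=\lambda(x-3\xi)+\tfrac43\xi\eta,\qquad \lambda\eta=1-\xi^2+\tfrac13\eta^2. \tag{12}$$
The roots of $N$ are real exactly when $\eta^2\le3\xi^2$, and then (12) forces $\xi\ne0$. The ghosts are thus the triples $(\xi,\eta,\lambda)$ satisfying these conditions and $q(\gamma)=0$.

The root of $q$ is $(P+1-i\lambda_0)/(S+i\lambda)$. Its real part has the sign of
$$S(P+1)-\lambda\lambda_0=\xi\big(4+12\xi^2+\tfrac43\eta^2-\tfrac43\eta\lambda+3\lambda^2\big), \tag{13}$$
which is the sign of $\xi$. Since $\gamma_1\ge0$, a ghost has $\xi>0$. So $S,P>0$, and both roots are positive.

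**Step 2: existence.** By (4), $q(\gamma)=0$ means $-q(1)/q(-1)=e^{i\theta}/\beta$. With $Z=\xi+i\eta$, (12) gives
$$\eta\,q(\pm1)=\pm i(1\pm Z)N(\pm1).$$
If $\eta\ne0$, then $(1+Z)(1-\bar Z)=1-|Z|^2+2i\eta$ must be a real multiple of $e^{i\theta}$. Together with (12), this gives
$$|Z|^2+2\eta\cot\theta=1,\qquad \lambda=\tfrac43\eta+2\cot\theta. \tag{14}$$
If $\eta=0$, then $\xi=1$ and $-q(1)/q(-1)=-\lambda/(2\lambda-4i)$, which gives (14) again. Conversely, (14) implies the last equation of (12).

The circle in (14) surrounds the origin, so it meets the sector $|\eta|\le\sqrt3\,\xi$ in a compact arc $\Gamma$. On $\Gamma$, put
$$\varrho=-e^{-i\theta}q(1)/q(-1).$$
This function is continuous, since $\operatorname{Re}q(-1)=-N(-1)<0$. For $\eta\neq0$ it equals the real expression in (2). A ghost exists exactly when $1/\beta\in\varrho(\Gamma)$.

By (13), $|\varrho|<1$. At the endpoints of $\Gamma$, $N(1)=(1-2\xi)^2$, which is positive unless $\cos\theta=0$. So $\varrho$ takes both signs when $\cos\theta\ne0$. When $\cos\theta=0$, it is odd in $\eta$, and
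$$|\varrho|=\frac{2\xi-1}{2\xi+1}\sqrt{\frac{1-\xi}{1+\xi}},\qquad \tfrac12\le\xi\le1.$$
The maximum is at $\xi^2=5/8$ and equals $\sqrt6/(16+5\sqrt{10})$. In all cases, the positive values of $\varrho$ form the interval $(0,1/\beta_c]$, with $1<\beta_c<\infty$.

**Step 3: the fourth moment.** For a ghost, put $w=V(\gamma)$, so that $U(\gamma)=-iw$. Then $w\ne0$, since otherwise the real linear polynomials $U$ and $V$ would both vanish identically. By (11),
$$0=E_3=2i\gamma w-(S+3i\lambda)N(\gamma),$$
$$E_4=2iw(2-iw)-(S^2+6iS\lambda-3\lambda^2)N(\gamma).$$
Suppose that $E_4=0$. Eliminating $N(\gamma)$ and using $-iw=S\gamma-P-1$, we get
$$(1-P)(S+3i\lambda)=3i\lambda\gamma(S+i\lambda)=3i\lambda(P+1-i\lambda_0).$$
The imaginary part gives $\lambda P=0$, so $\lambda=0$. The real part then gives $P=1$. But for $\lambda=0$, (12) gives $\xi^2\ge1$ and $P\ge3$, a contradiction. ∎

### D. Completion of the Proof of Theorem 5.1

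*Lower bounds on $\sigma_{\rm supp}$.* Suppose that the error is $o(h^3)$. Then $M_1\to\gamma$ and $E_2,E_3\to0$. Since $M_1$ is not real, $x_1\ne x_2$. With $\rho=S+i\lambda$, we have
$$q=\rho(x-M_1)+E_2,\qquad N(M_1)=M_1^2-1-i\bar\rho\operatorname{Im}M_1-\operatorname{Re}E_2.$$
As $|S+3i\lambda|\ge|\rho|$, (11) gives $|E_3|\ge c|\rho|^2-C(1+|\rho|)$. So $\rho$ is bounded, and hence so are the coefficients of $q$, $N$ and $V$.

Pass to a convergent subsequence. Its limit either has $q\equiv0$ or is a ghost. If $\beta<\beta_c$, there is no ghost. If the error is $o(h^4)$, the limit also has $E_4=0$, so it is not a ghost for any $\beta$. In either situation $N\to x^2-1$ and $V\to0$, so the support points are $\pm hu+o(h)$.

*Upper bounds on $\sigma_{\rm supp}$.* Given $N$ with distinct real roots, choose the weights so that $F(0)$ matches that of $\mu$ and $M_1=\gamma_h$. Let $V_h$ be the unique real polynomial of degree at most one with $V_h(\gamma_h)=iU(\gamma_h)$. Then $E_2=0$.

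In case 2, take $N=x^2-9$. The moments match through order two, and the measure is misplaced.

In case 3, take the polynomial $N$ of a ghost $(N,V)$ and replace it by $N-h$. Its roots are distinct and stay positive and bounded away from zero, so the disc about $-hu$ is empty. Moreover, $V_h=V+O(h)$, so $E_3=O(h)$.

It remains to bound the Taylor remainder. We have $F(X)/F(0)=\Phi(hX)$, where
$$\Phi(Y)=f_Y(x_1)+(\gamma_h-x_1)\frac{f_Y(x_2)-f_Y(x_1)}{x_2-x_1},\qquad f_Y(x)=e^{xY+iV_h(x)Y^2/2}.$$
Hence $|\Phi(Y)|\le Ce^{C|Y|^2}$ uniformly, even when the roots merge. Its Taylor remainder after degree three is at most $C|Y|^4e^{C|Y|^2}$, and the same holds for the true pair. Since $g$ has Gaussian decay,
$$\|\mathcal T\hat\mu-\mathcal T\mu\|\lesssim h^3|E_3|+h^4.$$
This is $O(h^3)$ in case 2 and $O(h^4)$ in case 3. ∎

## Appendix E: Proof of the Result in Section VI

We use two published results. A projective variety $\mathcal X\subset\mathbb P^M$ is *$n$-defective* if its $n$th secant variety has dimension less than $\min(M,\,n\dim\mathcal X+n-1)$.

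- **(LP)** [17] The Segre–Veronese embedding of $(\mathbb P^1)^3$ with positive degrees is not $n$-defective for any $n$, unless the degrees are $(2,2,2)$ or a permutation of $(1,1,2a)$.
- **(MM)** [18] Let $\mathcal X\subset\mathbb P^M$ be irreducible, contained in no hyperplane, and have a generically finite Gauss map. Suppose that $(n+1)\dim\mathcal X+n\le M$ and that $\mathcal X$ is not $(n+1)$-defective. Then a general sum of $n$ points of the cone over $\mathcal X$ has no other such decomposition, up to order.

**Upper bound.** Let $k$ be the largest integer with $\dim V_k<2n$, so that $k=2n/e_g+O(1)$. Apply the Borsuk–Ulam theorem on the sphere $|w|=\delta$ in $\mathbb R^{4n}$. It gives $w$ such that $\mathcal T_d(p+w)$ and $\mathcal T_d(p-w)$ have the same projection onto $V_k$. Their components orthogonal to $V_k$ are $O(d^{k+1})$ by Taylor's formula. If the $\zeta_j$ are distinct and $\delta$ is small, the two scenes are at distance $2\delta$.

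**Test polynomials.** Write $A=(A_{(1,0)},A_{(0,1)})$. Let $I_l$ consist of the binary forms $Q$ of degree $l$ with $Q(A)g\in V_{l-1}$. The order of the factors does not affect this condition, and $I=\bigoplus I_l$ is a nonzero ideal. Let $F$ be its greatest common divisor. For large $l$, $I_l$ consists of all degree-$l$ multiples of $F$. Hence $\deg F=e_g=:e$.

Let $f$ be homogeneous of degree $l$ with $F(\partial)f=0$. The functional $Q\mapsto Q(\partial)f$ vanishes on $I_l$. It is therefore given by $Q\mapsto\langle Q(A)g,\phi_f\rangle$ for some $\phi_f\in V_l\ominus V_{l-1}$. Since $(\zeta\cdot\partial)^lf=l!\,f(\zeta)$,
$$\langle\pi(d\zeta)g,\phi_f\rangle=d^lf(\zeta)+O(d^{l+1}) \tag{15}$$
uniformly for bounded $\zeta$.

We will find finitely many such $f$, of degree at most $k=2n/e+O(1)$, with the following property. Outside a proper algebraic set, the sums $\sum_ja_jf(\zeta_j)$ distinguish a scene from all others, up to relabeling. For $p$ outside that set and small $\delta$, compactness and (15) then give $\sigma_n(d)\gtrsim d^k$.

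**The case $e=1$.** Here $F(A)=A_w$ for some $w\in\mathbb C^2$, and $A_wV_l\subset V_l$ for large $l$. So $A_w$ has an eigenvector in $L^2$, and $w$ is not a multiple of a real vector. The form $\det(w,\zeta)$ is thus injective on $\mathbb R^2$, and its powers are annihilated by $F(\partial)$. By the Vandermonde determinant, its powers up to $2n-1$ suffice.

**The case $e\ge2$.** Choose real linear coordinates $\zeta=(x,y)$ in which $F(\partial)$ contains the term $\partial_y^e$. Let $s$ be the least odd integer with $s\ge3$ and $e(s+1)\ge2(n+1)$. Solving $F(\partial)f=0$ recursively in powers of $y$ gives homogeneous solutions
$$f_{ij}=x^iy^j+(\text{terms divisible by }y^e),\qquad 0\le i\le s,\quad 0\le j<e.$$
These are independent and include $1,x,y$. Their degrees are at most $s+e-1=2n/e+O(1)$.

Let $\mathbf f=(f_{ij})$, and let $\mathbf f^*$ have the conjugate coefficients. Let $\mathcal X\subset\mathbb P^{2e(s+1)-1}$ be the closure of the set of points
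$$[\,a\,\mathbf f(\zeta):b\,\mathbf f^*(\zeta)\,],\qquad [a:b]\in\mathbb P^1,\quad\zeta\in\mathbb C^2.$$
It is an irreducible threefold contained in no hyperplane, and $4n+3\le2e(s+1)-1$. We check the other two hypotheses of (MM).

First, replacing $f_{ij}$ by $\epsilon^{-j}f_{ij}(x,\epsilon y)$, with $\epsilon>0$, does not change the generic rank of the map that sums $n+1$ points of the cone. As $\epsilon\to0$, the parametrization tends to the Segre–Veronese embedding of degrees $(s,e-1,1)$. By (LP), the limiting map has generic rank $4(n+1)$. Rank is lower semicontinuous, so $\mathcal X$ is not $(n+1)$-defective.

Second, the tangent space of the cone at a general point is spanned by
$$(\mathbf f,0),\quad(0,\mathbf f^*),\quad(a\,\partial_x\mathbf f,\ b\,\partial_x\mathbf f^*),\quad(a\,\partial_y\mathbf f,\ b\,\partial_y\mathbf f^*).$$
Because $1,x,y$ are among the coordinates, this space meets the first summand only in $\mathbb C\,\mathbf f(\zeta)$. It therefore determines $\zeta$, and then $[a:b]$. So the Gauss map is generically injective.

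By (MM), the sum $\sum_j(a_j\mathbf f(\zeta_j),b_j\mathbf f^*(\zeta_j))$ determines its parameters up to order, outside a proper algebraic subset of $\mathbb C^{4n}$. The real subspace given by $b_j=\bar a_j$ and $\zeta_j\in\mathbb R^2$ is Zariski dense in $\mathbb C^{4n}$. On it, the second component of the sum is the conjugate of the first. Hence the $f_{ij}$ have the required property. ∎

## References

[1] X. He, P. Liu, and J. Wang, "Two-point resolution in spectral super-resolution," arXiv:2605.04601, 2026.

[2] P. Liu and H. Ammari, "A mathematical theory of super-resolution and two-point resolution," *Forum Math. Sigma*, vol. 12, e83, 2024.

[3] P. Liu and H. Zhang, "A mathematical theory of computational resolution limit in multi-dimensional spaces," *Inverse Problems*, vol. 37, 2021.

[4] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," *Inf. Inference*, vol. 10, 2021.

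[5] S. F. Yau and Y. Bresler, "Worst case Cramér–Rao bounds for parametric estimation of superimposed signals with applications," *IEEE Trans. Signal Process.*, vol. 40, 1992.

[6] E. Dilaveroğlu, "Nonmatrix Cramér–Rao bound expressions for high-resolution frequency estimators," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[7] C. Wen, J. Lu, Q. Jiang, and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018, 2026.

[8] M. A. Herman and T. Strohmer, "High-resolution radar via compressed sensing," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[9] R. Heckel, V. I. Morgenshtern, and M. Soltanolkotabi, "Super-resolution radar," *Inf. Inference*, vol. 5, 2016.

[10] A. N. Jordan, J. C. Howell, A. Kempf, S. Zhang, and D. White, "The best radar ranging pulse to resolve two reflectors," arXiv:2405.09571, 2024.

[11] S. M. Sherman, "Complex indicated angles applied to unresolved radar targets and multipath," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 7, 1971.

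[12] K. Matsumoto, "A new approach to the Cramér–Rao-type bound of the pure-state model," *J. Phys. A*, vol. 35, 2002.

[13] M. Hardt and E. Price, "Tight bounds for learning a mixture of two Gaussians," in *Proc. STOC*, 2015.

[14] N. Ho and X. Nguyen, "Convergence rates of parameter estimation for some weakly identifiable finite mixtures," *Ann. Statist.*, vol. 44, 2016.

[15] I. N. Bernstein, "The analytic continuation of generalized functions with respect to a parameter," *Funct. Anal. Appl.*, vol. 6, 1972.

[16] C. de Boor and A. Ron, "On multivariate polynomial interpolation," *Constr. Approx.*, vol. 6, 1990.

[17] A. Laface and E. Postinghel, "Secant varieties of Segre–Veronese embeddings of $(\mathbb P^1)^r$," *Math. Ann.*, vol. 356, 2013.

[18] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

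[19] G. B. Folland, *Harmonic Analysis in Phase Space*. Princeton Univ. Press, 1989.

[20] G. A. Siviloglou and D. N. Christodoulides, "Accelerating finite energy Airy beams," *Opt. Lett.*, vol. 32, 2007.

[21] N. Roytwarf and Y. Yomdin, "Bernstein classes," *Ann. Inst. Fourier*, vol. 47, 1997.
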